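# Uniform improvement on OLS from the perspective of generalization ability and random design, with an application to CV-Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasso is often motivated by the James–Stein theorem. We ask whether its penalty can be chosen from the data so that its expected generalization error is below that of OLS at every coefficient vector. For i.i.d. Gaussian data with known error variance and regressor covariance, we show that this is possible if and only if there are at least three regressors. The improvement comes from the sampling fluctuation of the Gram matrix.

For uncorrelated regressors we also determine the size of the improvement. With $p$ fixed, the largest share of the excess error of OLS that a dominating Lasso can save at the null model is $n^{-p/((p-1)(p+2))+o(1)}$. When $C\log n\le p\le n/2$, any tuning rule, including cross-validation, can be made to dominate OLS by overriding it only when a simple check fails. In particular, a single tuned Lasso both dominates OLS and attains the usual sparse rate.

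## 1 Introduction

A researcher with more observations than regressors can always use ordinary least squares (OLS), so a replacement for OLS needs a justification. The strongest one is that the replacement predicts better whatever the coefficients are. James and Stein (1961) provide such an estimator, but it does not select among variables.

Lasso (Tibshirani, 1996) both shrinks and selects. In the model $Y=X\beta+u$ with $n$ observations and $p$ regressors, it is

$$
b_\lambda=\arg\min_b\ \frac1n\|Y-Xb\|^2+\lambda\|b\|_1 .
$$

Xu, Hong and Fisher (2016) evaluate Lasso by its generalization error (GE), with training and test observations drawn i.i.d. from one population. They present Lasso as a relative of the James–Stein estimator and argue that, once tuned by validation, it predicts better than the unpenalized estimator. Their comparison is made on the test set used to choose $\lambda$, where it holds by construction. This raises a question about their setting: **can $\lambda$ be chosen from the data so that Lasso has a smaller expected GE than OLS for every $\beta$?**

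There is reason for doubt. When no coefficient is near zero, Lasso moves OLS in a direction fixed by the design and the signs of the coefficients. Tuning controls only the length of the move, and there is no Stein effect in one dimension. Known dominance results for thresholding stop short of the $\mathcal L_1$ penalty (Zhou and Hwang, 2005), and simulations find Lasso worse than OLS on a large part of the parameter space (Hansen, 2016).

We show that the answer is nevertheless yes, exactly when $p\ge3$ (Theorem 1). Under i.i.d. sampling, the direction of the move varies from sample to sample. A rule that penalizes more heavily in samples with a favourable direction can imitate James–Stein shrinkage on average. For fixed $p$ this resource disappears as $n$ grows, and we find the exact exponent at which the attainable gain decays (Theorem 2). Once $p$ exceeds a multiple of $\log n$, dominance is compatible with the usual gains from sparsity (Theorem 3 and Corollary 1).

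Section 2 defines the problem and reduces it to a differential inequality. Section 3 states the main results and relates them to earlier work, and Section 4 concludes. Appendix 1 contains the proofs and Appendix 2 the algorithm.

## 2 Generalization ability, tuning rules and Stein's identity

### 2.1 Generalization error and dominance

We make three assumptions throughout.

- **A1.** $Y=X\beta+u$, where $u\sim N(0,\sigma^2I_n)$ is independent of $X$.
- **A2.** The rows of $X$ are i.i.d. $N(0,\Sigma)$, with $\Sigma$ positive definite and $n\ge p+4$.
- **A3.** $\sigma^2$ and $\Sigma$ are known.

The expected squared error of an estimator $\hat b$ on a new observation is

$$
\mathcal R(\hat b,\beta)=\sigma^2+\mathbb E\,(\hat b-\beta)^T\Sigma(\hat b-\beta).
$$

The expectation covers both $X$ and $u$. For OLS, the excess over $\sigma^2$ is $\sigma^2p/(n-p-1)$.

**Definition 1.** A *tuning rule* is a measurable function $\hat\lambda\ge0$ of $(X,Y)$ and of independent randomness, such as a fold assignment. It is *safe* if $\mathcal R(b_{\hat\lambda},\beta)\le\mathcal R(b_{OLS},\beta)$ for all $\beta$. It *dominates* OLS if the inequality is strict for all $\beta$.

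Both estimators use the same $n$ observations. By CV-Lasso we mean Lasso fitted to the full sample at the cross-validated penalty.

It is convenient to rescale. Put

$$
A=X^TX/n,\qquad M=A^{-1}\Sigma A^{-1},\qquad \theta=\sqrt n\,\beta/\sigma,\qquad z=\sqrt n\,b_{OLS}/\sigma .
$$

Given $A$, we have $z\sim N(\theta,A^{-1})$. From now on $\lambda$ is measured in units of $2\sigma/\sqrt n$. The rescaled Lasso $b$ then minimizes $\frac12(b-z)^TA(b-z)+\lambda\|b\|_1$. With $g=z-b$, the GE of Lasso minus that of OLS is $\sigma^2/n$ times

$$
D(\theta)=\mathbb E\big[g^T\Sigma g-2g^T\Sigma(z-\theta)\big].\tag{1}
$$

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_0$ for the number of nonzero entries. Positive constants $c$ and $C$ may change from line to line.

### 2.2 Stein's identity and the direction of shrinkage

In this subsection $\Lambda\ge2$, and $\mathcal G$ is an event determined by $A$ on which the eigenvalues of $A$ and $\Sigma$ lie in $[1/\Lambda,\Lambda]$. The first lemma adapts the degrees-of-freedom calculation for Lasso (Stein, 1981; Tibshirani and Taylor, 2012) to a varying penalty.

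**Lemma 1.** *Let $\lambda(z,A)$ vanish off $\mathcal G$ and be positive, bounded and uniformly Lipschitz in $z$ on $\mathcal G$. Let $N=p-\|b\|_0$. Then $\|g\|\le\Lambda\sqrt p\,\lambda$ and*

$$
D(\theta)\le\mathbb E\Big[1_{\mathcal G}\big\{\Lambda^3p\lambda^2-2\Lambda^{-2}N-2\nabla\lambda^Tv\big\}\Big],\tag{2}
$$

*where $\|v\|\le\Lambda^3\sqrt p$, and $v=M\operatorname{sign}(b)$ whenever $N=0$.*

Near a coordinate hyperplane, Lasso gains from dropping variables, through the term in $N$. Elsewhere any gain must come from the last term. The next lemma shows that this term needs the right sign only on average over the design.

**Lemma 2.** *There are positive constants $c_0,c_1,C_0$, depending only on $\Lambda$, with the following property. Let $0<\kappa\le1$ and $R\ge C_0(p+\log(1/\kappa))$. Let $a(z)$ and $h(z)$ be positive. Let $\ell(z,A)$ be continuous in $z$ and smooth in each open orthant, and put $H=\nabla\ell^TM\operatorname{sign}(z)$. Suppose that*

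1. *$a^2\le h\le a/R$, and $\log a$ and $\log h$ are $(\Lambda/R)$-Lipschitz;*
2. *on $\mathcal G$, $a/\Lambda\le\ell\le\Lambda a$ and $\|\nabla\ell\|\le\Lambda h$;*
3. *on $\mathcal G$, $\|\nabla H\|\le c_0\kappa h/\sqrt p$ in each open orthant;*
4. *$\mathbb E_A[1_{\mathcal G}H(z,A)]\ge\kappa h(z)$ for each fixed $z$ with no zero coordinate.*

*Let $\epsilon=c_0\kappa/p$ and $\phi_j(x)=\exp\{-x^2/(2(A^{-1})_{jj})\}$. Then the rule $\lambda=\epsilon\ell1_{\mathcal G}$ satisfies $\|g\|\le1/R$ and, for every $\theta$,*

$$
D(\theta)\le-\epsilon\kappa h(\theta)-c_1\epsilon\,a(\theta)\sum_{j:\,|\theta_j|\le R}\mathbb E\big[1_{\mathcal G}\phi_j(\theta_j)\big].\tag{3}
$$

## 3 Generalization ability and dominance of the tuned Lasso

### Existence of a dominating rule

**Theorem 1.** *Under A1 to A3, a tuning rule that dominates OLS exists if and only if $p\ge3$. If $p\le2$, every safe rule returns OLS almost surely.*

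The rule in the proof penalizes most heavily when $M$ is close to a diagonal matrix whose entries grow with the $|z_j|$. In such samples, $M\operatorname{sign}(z)$ points roughly along $z$.

These samples are rare. For quantitative results we take $\Sigma=I$ and $p\ge3$, and build a rule that uses the ordinary fluctuations of $M=A^{-2}$. Let $\mathcal G$ be an event of positive probability that depends only on the eigenvalues of $A$ and confines them to $[1/16,4]$. Define

$$
m=\tfrac13\mathbb E[1_{\mathcal G}M_{11}],\qquad
\gamma=\tfrac12\mathbb E\big[1_{\mathcal G}\big(\max_{i\le3}M_{ii}-M_{11}\big)\big].
$$

For $\nu\in(0,1]$, $R\ge1$ and $y_j=|z_j|$, put

$$
t=(t_0,t_1,t_2)=\Big(R+\frac{\nu\gamma}{144m}(y_1+y_2+y_3),\ \ y_1-y_2,\ \ y_2-y_3\Big),\qquad \rho=\sqrt{t_0^2+t_1^2},
$$

$$
a=\rho^{\nu-1}\|t\|^{-\nu},\qquad h=a/\rho,\qquad
(V_0,V_1,V_2)=h\Big(t_0+\frac{\nu\rho}8,\ \ t_1,\ \ \frac{\nu t_2\rho^2}{4\|t\|^2}\Big).
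$$

Let $\ell_1,\ell_2,\ell_3$ be the numbers with mean $16V_0/\nu$ and differences $\ell_1-\ell_2=V_1$ and $\ell_2-\ell_3=V_2$. The design decides which of them is used:

$$
\ell(z,A)=\ell_{i^*}(z),\qquad i^*=\arg\max_{i\le3}M_{ii}.\tag{4}
$$

**Lemma 3.** *The function (4) satisfies conditions 1 and 2 of Lemma 2, with $\Lambda$ depending only on $\nu$. Moreover, $\frac12\mathbb E[1_{\mathcal G}|M_{12}|]\le\gamma\le3m$, and*

$$
\mathbb E_A[1_{\mathcal G}H]\ge\frac{\nu\gamma}8\,h,\qquad
\|\nabla H\|\le C_\nu\Big(\frac\gamma m+\sqrt p\,\|M-I\|\Big)\frac hR .
$$

### The size of the gain for fixed $p$

We measure the gain at the sparsest model, $\beta=0$. Let

$$
\Gamma_{n,p}=\sup_{\hat\lambda\text{ safe}}\ \frac{\mathcal R(b_{OLS},0)-\mathcal R(b_{\hat\lambda},0)}{\mathcal R(b_{OLS},0)-\sigma^2}.
$$

**Theorem 2.** *Under A1 to A3, let $\Sigma=I$ and fix $p\ge3$. As $n\to\infty$,*

$$
\Gamma_{n,p}=n^{-\tau_p+o(1)},\qquad \tau_p=\frac{p}{(p-1)(p+2)} .
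$$

*The rate is attained by rules that dominate OLS.*

For $p=3,4,5$ the exponents are $3/10$, $2/9$ and $5/28$. Thus a rule that saves a fixed share of the excess error at $\beta=0$ cannot be safe in large samples. However, the attainable gain decays much more slowly than the $n^{-1/2}$ fluctuations that produce it.

The optimal construction mixes $p$ rules. For $k<p$, the $k$th acts only when the last $p-k$ OLS coefficients are very small, and its losses are covered by the gains of the next rule. The last rule is (4), which never loses.

### CV-Lasso with many regressors

Since $\tau_p$ is about $1/p$, Theorem 2 suggests that the restriction fades when $p$ is of order $\log n$ or larger. To show this, we use a check in the spirit of structural risk minimization, which asks for low complexity and low training error. An estimate $\tilde b$ of $\beta$ *passes the check* at level $\alpha$ if the eigenvalues of $A$ lie in $[1/16,4]$ and

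$$
\|\tilde b\|_0\le\alpha p,\qquad \|Y-X\tilde b\|^2\le\|Y-Xb_{OLS}\|^2+(1+\alpha)\sigma^2p.\tag{5}
$$

**Theorem 3.** *There are absolute constants $\alpha,C>0$ such that the following holds under A1 to A3 when $\Sigma=I$ and $C\log n\le p\le n/2$. There is a default rule $\lambda^\circ$ such that, for every tuning rule $\tilde\lambda$, the rule*

$$
\hat\lambda=\begin{cases}\tilde\lambda&\text{if }b_{\tilde\lambda}\text{ passes the check},\\ \lambda^\circ&\text{otherwise}\end{cases}
$$

*dominates OLS.*

No regularity is required of $\tilde\lambda$, so the theorem covers $K$-fold cross-validation for every $K$, as well as AIC and BIC.

**Corollary 1.** *In Theorem 3, take $\tilde\lambda=16\sqrt{\log p}$. The resulting Lasso dominates OLS and satisfies, for every $\beta$ and an absolute constant $C'$,*

$$
\mathcal R(b_{\hat\lambda},\beta)-\sigma^2\le C'\sigma^2\,\frac{\|\beta\|_0\log p+1/p}{n}.
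$$

*In particular, $\Gamma_{n,p}\ge1-C'/p^2$ in this range.*

### Connection to previous work

Stein (1960) and Baranchik (1973) improve on OLS with random Gaussian regressors by proportional shrinkage. The part of Theorem 1 with $p\le2$ is the classical admissibility argument and is included for completeness. What is new for $p\ge3$ is that the improvement can be found on the Lasso path.

The closest results for thresholding are those of Zhou and Hwang (2005), extended by Maruyama (2014). In the normal means model, they construct dominating estimators based on the $\mathcal L_q$ norm for $1<q\le2$ and $p>q/(q-1)$. At $q=1$ their positive-part estimator is a tuned Lasso, but the dimension condition fails for every $p$, and Zhou and Hwang report that they could not prove dominance for that exponent. Tibshirani and Rosset (2019) show dominance for SURE-tuned linear shrinkage. We know of no earlier tuning rule under which Lasso dominates OLS.

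Brown (1990) discovered that averaging over an ancillary design can create a Stein effect, in his case for a regression intercept. We borrow this idea. Here the design supplies directions of shrinkage that a scalar penalty cannot otherwise reach.

The upper bound in Theorem 2 uses the method of Blyth (1951), with a prior that has $p$ different length scales. Bickel (1983) studies the related trade-off between maximum risk and risk at a point for a scalar mean.

Bickel, Ritov and Tsybakov (2009) give rates for Lasso under sparsity, and Chetverikov, Liao and Chernozhukov (2021) do so for CV-Lasso. Such bounds do not compare Lasso with OLS at dense $\beta$. The rate in Corollary 1 is the standard one, and our contribution is to obtain it together with exact dominance.

## 4 Conclusion

Under i.i.d. Gaussian sampling, Lasso can be tuned to generalize better than OLS at every coefficient vector, and the critical dimension is three. With few regressors, insisting on dominance forces the gain at the null model to vanish, at the rate in Theorem 2. With many regressors, it costs nothing in the sparse rate.

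The results have limits. The rules use $\sigma^2$ and the distribution of the regressors, and Theorems 2 and 3 require $\Sigma=I$. The guaranteed margin at dense $\beta$ is very small, and we have not optimized constants or run simulations. We do not claim that unmodified cross-validation dominates OLS. Whether one rule can dominate for all $\Sigma$ simultaneously remains open.

## Appendix 1

### Proof of Lemma 1

Work on $\mathcal G$. The optimality condition $Ag\in\lambda\,\partial\|b\|_1$ gives $\|g\|\le\Lambda\sqrt p\,\lambda$, and so $g^T\Sigma g\le\Lambda^3p\lambda^2$.

Let $s=\operatorname{sign}(b)$, let $S$ be its support, and let $B$ be $(A_{SS})^{-1}$ padded with zeros. Then $b=B(Az-\lambda s)$. Thus $b$ is continuous and piecewise linear in $(z,\lambda)$, and is $\Lambda\sqrt p$-Lipschitz in $\lambda$.

Two Lipschitz functions that agree on a set have the same derivative almost everywhere on it. Hence, almost everywhere,

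$$
\partial_zg=I-BA+Bs\,\nabla\lambda^T .
$$

Gaussian integration by parts gives

$$
\mathbb E[g^T\Sigma(z-\theta)\mid A]=\mathbb E\big[\operatorname{tr}\{\Sigma(A^{-1}-B)\}+\nabla\lambda^Tv\mid A\big],\qquad v=A^{-1}\Sigma Bs.
$$

The matrix $I-A^{1/2}BA^{1/2}$ is an orthogonal projection of rank $N$, so the trace is at least $\Lambda^{-2}N$. Finally, $\|B\|\le\Lambda$, and $B=A^{-1}$ when $N=0$. ∎

### Proof of Lemma 2

Here $c$ and $C$ depend only on $\Lambda$. We take $c_0$ small and $C_0$ large relative to them. By continuity we may assume that no $\theta_j$ is zero. Condition 1 gives $a\le1/R$, so Lemma 1 gives $\|g\|\le1/R$.

Put $W=\exp(\Lambda\|z-\theta\|/R)$. On the segment from $\theta$ to $z$ we have $h\le Wh(\theta)$. Since $R\ge C_0p$, on $\mathcal G$ we have $\mathbb E[W^2\mid A]\le C$ and $\mathbb E[W\|z-\theta\|\mid A]\le C\sqrt p$. We bound the three terms of (2).

*The quadratic term.* Since $a^2\le h$, it contributes at most $Cp\epsilon^2h(\theta)\le\epsilon\kappa h(\theta)/3$.

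*The number of zeros.* We claim that, on $\mathcal G$,

$$
\mathbb P(b_j=0\mid A)\ge c\,\epsilon\,a(\theta)\phi_j(\theta_j)\qquad\text{if }|\theta_j|\le R.\tag{6}
$$

Let $w=A^{-1}e_j/(A^{-1})_{jj}$, so that $\|w\|\le\Lambda^2$. Write $z=z'+z_jw$ and $\theta=\theta'+\theta_jw$. Given $A$, the vector $z'$ is independent of $z_j$.

Let $b^{(j)}(\lambda)$ be Lasso with its $j$th coefficient held at zero. It depends on $z$ only through $z'$, equals $z'$ at $\lambda=0$, and is $\Lambda\sqrt p$-Lipschitz in $\lambda$. We have $b_j=0$ if and only if $|\omega|\le\lambda(z)$, where

$$
\omega=\frac{z_j}{(A^{-1})_{jj}}+e_j^TA\big\{z'-b^{(j)}(\lambda(z))\big\}.
$$

Fix $z'$. For small $c_0$, the second summand has modulus at most $1/(\Lambda R)$ and is $1$-Lipschitz in $z_j$. So $\omega$ is a $C$-Lipschitz function of $z_j$ with a zero in $[-1/R,1/R]$.

With probability at least $1/2$ we have $\|z'-\theta'\|\le R$. In that case $|z_j|\le2/R$ implies $\|z-\theta\|\le CR$, and hence $\lambda(z)\ge c\epsilon a(\theta)$. It follows that $|\omega|\le\lambda$ on a subinterval of $[-2/R,2/R]$ of length $c\epsilon a(\theta)$. Because $|\theta_j|\le R$, the density of $z_j$ there is at least $c\phi_j(\theta_j)$. This proves (6).

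*The gradient term.* Let $F_j=\{\operatorname{sign}(\theta_j)z_j\le1/R\}$. Outside $\bigcup_jF_j$, the vectors $b$, $z$ and $\theta$ lie in the same open orthant, so

$$
\nabla\ell^Tv=H(z,A)\ge H(\theta,A)-c_0\kappa h(\theta)W\|z-\theta\|/\sqrt p .
$$

On $\bigcup_jF_j$ we use $|\nabla\ell^Tv-H(\theta,A)|\le C\sqrt p\,h(\theta)W$. By condition 4, the gradient term contributes at most

$$
-\tfrac53\epsilon\kappa h(\theta)+C\sqrt p\,\epsilon h(\theta)\sum_j\mathbb E[1_{\mathcal G}W1_{F_j}].
$$

If $|\theta_j|>R$, Cauchy–Schwarz gives $\mathbb E[W1_{F_j}\mid A]\le Ce^{-cR^2}$. These indices contribute at most $\epsilon\kappa h(\theta)/3$ in total.

If $|\theta_j|\le R$, then $\phi_j(x-|\theta_j|)\le C\phi_j(\theta_j)\phi_j(x)$ for $x\le1/R$. Independence of $z'$ and $z_j$ therefore gives

$$
\mathbb E[W1_{F_j}\mid A]\le C\phi_j(\theta_j)\int e^{C|x|}\phi_j(x)\,dx\le C\phi_j(\theta_j).
$$

Since $\sqrt p\,h\le a/C_0$, these indices use up at most half of the gain from (6). Adding the three bounds gives (3). ∎

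### Proof of Theorem 1

*The case $p\ge3$.* Since $\Sigma^{1/2}M\Sigma^{1/2}=(\Sigma^{1/2}A^{-1}\Sigma^{1/2})^2$, the map $A\mapsto M$ is a diffeomorphism of the positive definite cone. As $A$ is Wishart, $M$ has a continuous positive density $f_M$ on that cone.

Put $\eta=1/(4p)$, $\mathcal K=\{M:\frac\eta2I\preceq M\preceq2I\}$ and $\mathcal G=\{M\in\mathcal K\}$. Let $\chi$ be a smooth even probability density on the symmetric matrices, supported in $\|\cdot\|\le\eta/2$. By orthogonal invariance, there is a constant $\chi_0>0$ with $\chi_0\int_{\mathcal K}M\,dM=\eta I$.

In this proof only, let $y_j=R+|z_j|$ and $\rho=\sum_jy_j$. Define

$$
\ell(z,A)=\frac{\chi\big(M-\operatorname{diag}(y)/\rho-\eta I\big)+\chi_0}{\rho\,f_M(M)} .
$$

The translated density is supported in $\mathcal K$, so

$$
\mathbb E_A[1_{\mathcal G}\,\ell M]=\frac{\operatorname{diag}(y)}{\rho^2}+\frac{2\eta I}{\rho}.
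$$

Differentiating under the expectation gives

$$
\mathbb E_A[1_{\mathcal G}H]=\sum_j\frac{\partial}{\partial y_j}\Big(\frac{y_j}{\rho^2}+\frac{2\eta}\rho\Big)=\frac{p-5/2}{\rho^2}\ge\frac1{2\rho^2}.
$$

On $\mathcal G$ we have $\ell\asymp\rho^{-1}$, $\|\nabla\ell\|\le C\rho^{-2}$ and $\|\nabla H\|\le C\rho^{-3}$. The constants depend on $(n,p,\Sigma)$ but not on $R$. For large $R$, Lemma 2 applies with $a=1/\rho$, $h=1/\rho^2$ and $\kappa=1/2$. Hence $D<0$ everywhere.

*The case $p\le2$.* Suppose $D\le0$. Then $\mathbb E\,g^T\Sigma g$ is bounded in $\theta$, by the triangle inequality. Also $\mathbb EM$ is finite, because $n\ge p+4$. The joint law of $X$, the OLS residuals and the extra randomness does not involve $\theta$, and these are independent of $z$ given $A$.

For Lipschitz $\psi$ with compact support, integration by parts in $\theta$ gives

$$
0\ge\int\psi^2D=\int\mathbb E\big[\psi^2g^T\Sigma g+4\psi\,g^T\Sigma A^{-1}\nabla\psi\big]
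\ge\frac12\int\psi^2\,\mathbb E\,g^T\Sigma g-8\|\mathbb EM\|\int\|\nabla\psi\|^2 .
$$

In dimension at most two, $\psi$ can equal $1$ on the unit ball while $\int\|\nabla\psi\|^2$ is arbitrarily small. So $g=0$ almost surely for some $\theta$. By mutual absolute continuity, this holds for all $\theta$. ∎

### Proof of Lemma 3

Exchangeability gives $\frac14\mathbb E[1_{\mathcal G}|M_{11}-M_{22}|]\le\gamma\le3m$. A rotation by $45^\circ$ shows that the left side equals $\frac12\mathbb E[1_{\mathcal G}|M_{12}|]$, which is positive. Thus $(y_1,y_2,y_3)\mapsto t$ is an invertible affine map with bounded linear part.

We have $R\le t_0\le\rho\le\|t\|$. It follows that

$$
a\le1/\rho,\qquad \nu a/8\le V_0\le2a,\qquad |V_1|,|V_2|\le a .
$$

Each $\ell_i$ is within $a$ of $\bar\ell=16V_0/\nu$, so $a\le\ell_i\le33a/\nu$. Direct differentiation gives $\|\nabla_t\log a\|\le1/\rho$, $\|\nabla_t\log h\|\le2/\rho$ and $\|\nabla_t^kV\|\le Ca/\rho^k$ for $k=1,2$. Conditions 1 and 2 follow.

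Inside an orthant, $H=\nabla_t\ell_{i^*}^T\,\dot t$, where $\dot t=(\partial t/\partial z)M\operatorname{sign}(z)$ does not depend on $z$. At $M=I$ it equals $(\nu\gamma/(48m),0,0)$. Hence $\|\dot t\|\le C(\gamma/m+\sqrt p\,\|M-I\|)$, which gives the bound on $\nabla H$.

By symmetry under sign changes and permutations, for $i,j\le3$ and $k\le p$,

$$
\mathbb E\big[1_{\mathcal G}1\{i^*=i\}M_{jk}\big]=1\{j=k\}\Big(m+\gamma\big(1\{i=j\}-\tfrac13\big)\Big).
$$

Therefore $\mathbb E_A[1_{\mathcal G}H]$ is the divergence in $y$ of the field with components $3m\bar\ell+\gamma(\ell_j-\bar\ell)$. In the coordinates $t$, this field is exactly $\gamma V$. Divergence is invariant under affine changes of coordinates, so $\mathbb E_A[1_{\mathcal G}H]=\gamma\operatorname{div}_tV$. With $q=\rho^2/\|t\|^2\in(0,1]$,

$$
\operatorname{div}_tV=\nu(1-q)h+\frac\nu4\,q\,\{1-(\nu+2)(1-q)\}h+\frac\nu8\frac{\partial a}{\partial t_0}\ \ge\ \frac\nu4h-\frac\nu8h .
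$$

This is the remaining bound. ∎

### Proof of Theorem 2

Constants may depend on $p$ and $\nu$, and $n$ is large. Since $\mathbb E\operatorname{tr}A^{-1}\to p$, it suffices to study $-D(0)$.

For small $\delta>0$, define $T$ by $T^{-1/(p+1)}=\delta^{2\tau_p}$ and put

$$
R_k=T^{1/((p-k+1)(p-k+2))},\qquad k=1,\dots,p.
$$

These scales increase with $k$. Comparing exponents, which telescope in the product, gives

$$
\frac{R_1}{R_p}=\delta,\qquad \delta\le\frac1{R_{p-1}},\qquad \frac{R_1\cdots R_{k-1}}{R_k^{\,p-k+1}}=T^{-1/(p+1)}.\tag{7}
$$

Let $g^0_j=\operatorname{sign}(z_j)\min(|z_j|,\lambda)$, which is the value of $g_j$ when $A=I$. Monotonicity of the subdifferential gives $(Ag-g^0)^T(g^0-g)\ge0$. Therefore

$$
\|g-g^0\|\le2\delta\|g^0\|\qquad\text{on }\mathcal G=\{\|A-I\|\le\delta\}.\tag{8}
$$

**Upper bound.** Take $\delta=n^{-1/2}\log n$, so that $\mathbb P(\mathcal G^c)\le Ce^{-c\log^2n}$, and consider any safe rule.

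*Step 1: a prior.* Order the absolute coordinates as $|\theta|_{(1)}\ge\dots\ge|\theta|_{(p)}$, with $|\theta|_{(p+1)}=0$. Define

$$
\Phi(\theta)=\sum_{k=1}^p\frac{|\theta|_{(k)}-|\theta|_{(k+1)}}{R_k},\qquad
\pi(\theta)=\exp\Big\{-\Phi(\theta)-\sum_j\frac1{1+|\theta_j|}\Big\}.
$$

The total mass of $\pi$ is at most polynomial in $n$, and $\log\pi$ is $C$-Lipschitz. On $\mathcal G$, the marginal density of $z$ therefore satisfies $\bar\pi_A(z)\asymp e^{-\Phi(z)}$. The posterior mean of $\theta-z$ is $\mu_A=A^{-1}\mathbb E[\nabla\log\pi(\theta)\mid z,A]$.

The integrand in (1) is at least $-\|z-\theta\|^2$, and $\mathbb E[1_{\mathcal G^c}\operatorname{tr}A^{-1}]$ is smaller than every power of $1/n$. Thus $\int\pi D\le0$ implies

$$
\mathbb E\Big[1_{\mathcal G}\int\bar\pi_A\,\big(\|g\|^2+2g^T\mu_A\big)\,dz\Big]\le\frac1n.\tag{9}
$$

The outer expectation is over $X$, the OLS residuals and the extra randomness.

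*Step 2: reduction to $A=I$.* Write $l=\|g^0\|_\infty$ and $\zeta_k=|z|_{(k+1)}$, so that $\zeta_p=0$. The posterior densities under $A$ and $I$ are at most $Ce^{-\|\theta-z\|^2/4}$, and they differ by at most $C\delta e^{-\|\theta-z\|^2/4}$. Also $\|\nabla\log\pi\|\le C/R_1+\sum_j(1+|\theta_j|)^{-2}$. Together with (7) and (8), this gives $\|g\|^2\ge l^2/2$ and

$$
|g^T\mu_A-g^{0T}\mu_I|\le C\delta l\Big(\frac1{R_1}+\frac1{(1+\zeta_{p-1})^2}\Big)\le C\sum_{k=p-1}^p\frac{l}{R_k(1+\zeta_k)^2}.
$$

*Step 3: the two parts of $\mu_I$.* Since $\pi$ is even in each coordinate,

$$
\mathbb E\Big[\frac{\operatorname{sign}\theta_j}{(1+|\theta_j|)^2}\,\Big|\,z,I\Big]=\mathbb E\Big[\frac{\tanh(z_j|\theta_j|)}{(1+|\theta_j|)^2}\,\Big|\,z,I\Big].
$$

The posterior gives probability at least $c$ to $1\le|\theta_j|-|z_j|\le2$. So these terms contribute at least $c_2Q$ to $g^{0T}\mu_I$, for a constant $c_2>0$, where

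$$
Q=\sum_j\frac{|g_j^0|\,|z_j|}{(1+|z_j|)^3}.
$$

The derivative of the $k$th summand of $\Phi$ in the direction $g^0$ has modulus at most $2l/R_k$. It vanishes if $k<p$, $l\le\zeta_k/2$ and $\|\theta-z\|_\infty<\zeta_k/4$. Indeed, both coordinates $i$ of rank $k$ and $k+1$ in $\theta$ then have $g_i^0=l\operatorname{sign}(\theta_i)$. The posterior has Gaussian tails, so for $l\le1$ we obtain

$$
\|g\|^2+2g^T\mu_A\ge\frac{l^2}2+2c_2Q-C_1\sum_{k=1}^p\frac l{R_k(1+\zeta_k)^2}.
$$

*Step 4: a pointwise bound.* Take $C_2$ large and consider the $k$th subtracted term.

- If $l\ge2pC_1/R_k$, it is at most $l^2/(2p)$.
- If $l<2pC_1/R_k$ and $\zeta_k>C_2/R_k$, then $Q\ge l\zeta_k(1+\zeta_k)^{-3}$, and the term is at most $c_2Q/p$.
- In the remaining case, it is at most $CR_k^{-2}$.

Consequently,

$$
\|g\|^2+2g^T\mu_A\ge c_2Q-C\sum_kR_k^{-2}\,1\{\zeta_k\le C_2/R_k\}.\tag{10}
$$

This also holds for $l>1$, because all the negative terms then total at most $Cl/R_1\le l^2/2$.

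*Step 5: integration.* Using the gaps $|z|_{(k)}-|z|_{(k+1)}$ as coordinates gives

$$
\int e^{-\Phi}\,1\{\zeta_k\le C_2/R_k\}\,dz\le CR_1\cdots R_k\,R_k^{-(p-k)}.
$$

By (7), (9) and (10), $\mathbb E[1_{\mathcal G}\int e^{-\Phi}Q\,dz]\le CT^{-1/(p+1)}$. At $\theta=0$, the density of $z$ on $\mathcal G$ is at most $Ce^{-\Phi(z)}(1+\|z\|)^{-3}$. Hence (1) and (8) give

$$
-D(0)\le2\,\mathbb E[1_{\mathcal G}\,g^{0T}z]+C\delta\le CT^{-1/(p+1)}=C\Big(\frac{\log^2n}n\Big)^{\tau_p}.
$$

**Lower bound.** Now take $\delta=n^{-1/2}$ and fix $\nu\in(0,1]$. With $y_3,t_1,t_2$ as in the construction of (4), put

$$
f(z)=\exp\Big\{-\frac{|t_1|}{R_1}-\frac{|t_2|}{R_2}-\frac{y_3}{R_p}\Big\},\qquad
\psi_k(\theta)=\prod_{j\ge k}e^{-\theta_j^2/2}\,1\{|\theta_j|\le\log n\}.
$$

We construct $p$ rules, with GE differences $D_1,\dots,D_p$, and mix them.

*Step 1: rule $p$.* On $\mathcal G$ we have $M=I-2(A-I)+O(\delta^2)$. The central limit theorem gives $\mathbb P(\mathcal G)\asymp1$, $m\asymp1$ and $\gamma\asymp\delta$. By Lemma 3, Lemma 2 applies to (4) with $R=R_1$ and $\kappa=\nu\gamma/8$. In particular, $\epsilon\asymp\delta$.

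Let $L=1+\log(1/f)$. By (7), $\rho\le CR_1L$, $\|t\|\le CR_2L$ and $R_2\le\sqrt n$. Since $L^{-2}\ge cf$, we get $a\ge cn^{-\nu/2}f/R_1$ and $h\ge cf/n$. Also $\phi_p(\theta_p)\ge c\psi_p(\theta)$ on $\mathcal G$, and $\delta/R_1=T^{-1/2}$. Thus (3) yields

$$
D_p(\theta)\le-cf(\theta)\big\{n^{-\nu/2}T^{-1/2}\psi_p(\theta)+n^{-2}\big\}.\tag{11}
$$

*Step 2: rule $k<p$.* Put $\lambda=1/R_k$, $f_k(z)=f(z_1,\dots,z_k,0,\dots,0)$ and

$$
E_k=\{|z_j|>\lambda\text{ for }j\le k,\ \ |z_j|\le\lambda\text{ for }j>k\}.
$$

On $\mathcal G\cap E_k$, the rule uses the penalty $\lambda$ with probability $f_k(z)$. Otherwise it uses zero. We claim that

$$
D_k(\theta)\le f(\theta)\big\{C(\log n)^3\lambda^{p-k+2}\psi_{k+1}(\theta)-c\lambda^{p-k+1}\psi_k(\theta)+n^{-3}\big\}.\tag{12}
$$

The function $\log f$ is $(C/R_1)$-Lipschitz. So the region $\|z-\theta\|>\frac12\log n$ contributes $o(n^{-3})f(\theta)$ in absolute value, under either $A$ or $I$. This proves (12) when $\psi_{k+1}(\theta)=0$, since $E_k$ then lies in that region.

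Suppose that $\psi_{k+1}(\theta)>0$. Under $A=I$, the event $\max_{j>k}|z_j|\le\lambda$ has probability $P_k\asymp\lambda^{p-k}\psi_{k+1}(\theta)$. On $E_k\cap\{\|z-\theta\|\le\frac12\log n\}$ we have $f_k(z)\asymp f(\theta)$, and the densities of $z$ under $A$ and $I$ have ratio $1+O(\delta\log^2n)$. By (8), replacing $A$ by $I$ there changes the expectation by at most $C\delta\lambda(\log n)^3P_kf(\theta)$. This is allowed in (12), because $\delta\le\lambda$.

It remains to evaluate (1) at $A=I$, where the coordinates are independent. We have $\|g^0\|^2\le p\lambda^2$. For $j>k$ we have $g^0_j=z_j$ and

$$
\big|\mathbb E[z_j(z_j-\theta_j)\mid|z_j|\le\lambda]\big|\le C\lambda^2\log^2n .
$$

For $j\le k$ we have $g_j^0=\lambda\operatorname{sign}(z_j)$, and we integrate by parts in $z_j$. The boundary terms at $z_j=\pm\lambda$ are all nonpositive. When $|\theta_k|\le\log n$, those for $j=k$ are at most $-c\lambda P_kf(\theta)e^{-\theta_k^2/2}$. The interior terms sum to

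$$
-2\lambda\,\mathbb E\Big[1_{E_k}\sum_{j\le k}\operatorname{sign}(z_j)\,\partial_jf_k\Big].
$$

Among the arguments $t_1,t_2,y_3$ of $f$, raising $y_1,\dots,y_k$ at unit speed changes only $t_1$ if $k=1$, only $t_2$ if $k=2$, and only $y_3$ if $k\ge3$. The inner sum therefore has modulus at most $f_k/R_k=\lambda f_k$, and the interior terms are at most $C\lambda^2P_kf(\theta)$. Since $\mathbb P(\mathcal G)\ge c$, (12) follows.

*Step 3: mixing.* Use rule $k$ with probability $q_k=n^{-\nu(p-k)}/p$, and OLS with the remaining probability. Then $D=\sum_kq_kD_k$. For $k<p$,

$$
R_k^{-(p-k+2)}=R_{k+1}^{-(p-k)},\qquad q_{k+1}=n^\nu q_k .
$$

So the first term of (12) for rule $k$ is outweighed by the negative term in $\psi_{k+1}$ for rule $k+1$. The terms $n^{-3}$ are outweighed by the term $n^{-2}$ in (11). Hence $D<0$ everywhere.

The negative term of rule 1 has not been used. It gives

$$
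-D(0)\ge cq_1R_1^{-p}\ge cn^{-\nu(p-1)}\,n^{-\tau_p}.
$$

Since $\nu$ is arbitrary, the theorem follows. ∎

### Proof of Theorem 3

All constants are absolute. Taking $C$ large in the hypothesis makes both $n$ and $p$ large.

Let $\mathcal G$ be the event that the eigenvalues of $A$ lie in $[1/16,4]$. With probability at least $1-2e^{-x^2/2}$, the singular values of $X$ lie within $\sqrt p+x$ of $\sqrt n$ (Davidson and Szarek, 2001). Hence $\mathbb P(\mathcal G^c)\le2e^{-cn}$.

*Step 1: the default rule.* Consider an orthogonally invariant symmetric random matrix with given eigenvalues $\mu_i$. The mean square of its $(1,2)$ entry is a symmetric quadratic form in the $\mu_i$ that vanishes when they are equal. It is therefore a multiple of $\sum_{i,j}(\mu_i-\mu_j)^2$.

On $[1/16,4]$ we have $|\mu_i^{-2}-\mu_j^{-2}|\ge|\mu_i-\mu_j|/32$. Using $\mathbb EA_{12}^2=1/n$ and $\mathbb EA_{12}^4\le C/n^2$, we obtain

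$$
\mathbb E[1_{\mathcal G}M_{12}^2]\ge c\,\mathbb E[1_{\mathcal G}A_{12}^2]\ge c/n .
$$

Since $M$ is bounded on $\mathcal G$, Lemma 3 gives $\gamma\ge c/n$. Thus Lemma 2 applies to (4) with $\nu=1$, $\kappa=c/n$ and $R=n^3$.

Let $\lambda^\circ$ be this rule applied to a uniformly random triple of coordinates in place of $(1,2,3)$. Its rescaled estimate $b^\circ$ satisfies $\|b^\circ-z\|\le1$.

Let $\alpha\le1/2$, and let $d$ be the distance from $\theta$ to the set of vectors with at most $\alpha p$ nonzero entries. With probability at least $c$, the triple avoids the $\lfloor\alpha p\rfloor$ largest absolute coordinates of $\theta$. In that case $h(\theta)\ge\|t\|^{-2}\ge c/(n^6+d^2)$. By (3), the GE difference of $\lambda^\circ$ satisfies

$$
D^\circ(\theta)\le-\frac{cn^{-9}}{1+d^2}.\tag{13}
$$

*Step 2: the check.* Let $\tilde b$ be the rescaled Lasso at $\tilde\lambda$, and let $\mathcal C$ be the event that it passes. Then

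$$
D(\theta)=D^\circ(\theta)+\mathbb E\big[1_{\mathcal C}\big(\|\tilde b-\theta\|^2-\|b^\circ-\theta\|^2\big)\big].\tag{14}
$$

Put $\xi=A^{1/2}(z-\theta)$, which is standard normal given $A$, and $w=A^{1/2}(\tilde b-\theta)$. The second condition in (5) says that $\|\xi-w\|^2\le(1+\alpha)p$. The first puts $w$ in one of the subspaces $A^{1/2}(\mathbb R^S+\mathbb R\theta)$ with $|S|=\lfloor\alpha p\rfloor$. There are at most $(e/\alpha)^{\alpha p}$ of these, each of dimension at most $\alpha p+1$.

Let $\alpha'=4\sqrt{\alpha\log(e/\alpha)}$. Let $\mathcal E$ be the event that $\|\xi\|^2\ge(1-\alpha)p$ and that the projection of $\xi$ on each of these subspaces has norm at most $\alpha'\sqrt p$. Gaussian concentration and a union bound give $\mathbb P(\mathcal E^c)\le2e^{-c_\alpha p}$.

On $\mathcal C\cap\mathcal E$ we have $\|w\|^2\le2\alpha p+2\alpha'\sqrt p\,\|w\|$. Fix $\alpha$ so small that this forces $\|w\|\le\sqrt p/32$. Then

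$$
\|\tilde b-\theta\|\le4\|w\|\le\sqrt p/8\le\|\xi\|/2-1\le\|b^\circ-\theta\|.
$$

So the integrand in (14) is nonpositive on $\mathcal E$.

On all of $\mathcal C$ we have $d\le\|\tilde b-\theta\|\le4(\|\xi\|+\sqrt{2p})$. By Cauchy–Schwarz,

$$
(1+d^2)\,\mathbb E\big[1_{\mathcal C\setminus\mathcal E}\|\tilde b-\theta\|^2\big]\le C\,\mathbb E\big[1_{\mathcal E^c}(\|\xi\|^4+p^2)\big]\le Cp^2e^{-cp}.
$$

Combining this with (13) gives $(1+d^2)D(\theta)\le Cp^2e^{-cp}-cn^{-9}$. The right side is negative once $p$ exceeds a large multiple of $\log n$. ∎

### Proof of Corollary 1

If $\|\beta\|_0\log p>cp$, the bound follows from dominance. So assume that $\|\beta\|_0\log p\le cp$, with $c$ small.

With probability at least $1-Cp^{-7}$, the event $\mathcal G$ holds, $\|\xi\|^2\le(1+\alpha/2)p$, and $\|A(z-\theta)\|_\infty\le\tilde\lambda/2$. Work on this event and put $\Delta=\tilde b-\theta$. The optimality condition is

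$$
A\Delta\in A(z-\theta)-\tilde\lambda\,\partial\|\tilde b\|_1 .
$$

Taking the inner product with $\Delta$ gives $\Delta^TA\Delta\le\frac32\tilde\lambda\sum_{j:\theta_j\ne0}|\Delta_j|$. Hence $\|\Delta\|^2\le C\tilde\lambda^2\|\beta\|_0$.

Every selected coordinate has $|(A\Delta)_j|\ge\tilde\lambda/2$, so $\|\tilde b\|_0\le C\|\beta\|_0$. Also $\|\xi-w\|\le\|\xi\|+2\|\Delta\|$. For small $c$ the check is therefore passed, and the rescaled loss is at most $C\|\beta\|_0\log p$.

The final estimate is always within $C\sqrt p$ of $z$. Moreover, $\mathbb E\|z-\theta\|^4\le Cp^2$, because each $(A^{-1})_{jj}$ is distributed as $n/\chi^2_{n-p+1}$. By Cauchy–Schwarz, the exceptional event contributes at most $Cp\cdot p^{-7/2}\le C/p$. Multiplying by $\sigma^2/n$ completes the proof. ∎

## Appendix 2

**Dominating CV-Lasso algorithm** (setting of Theorem 3)

1. Choose $\tilde\lambda$ by $K$-fold cross-validation and fit $b_{\tilde\lambda}$ on the full sample.
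2. Compute $b_{OLS}$ and $A=X^TX/n$. If an eigenvalue of $A$ lies outside $[1/16,4]$, return Lasso with zero penalty.
3. If $b_{\tilde\lambda}$ satisfies (5), return it.
4. Otherwise draw three distinct regressors at random and label them $1,2,3$. Let $i^*$ be the one with the largest diagonal entry of $A^{-2}$.
5. Compute $\ell_{i^*}(z)$ from (4) with $\nu=1$ and $R=n^3$, and take $\epsilon$ as in the proof of Theorem 3. Return Lasso with penalty $2\sigma\epsilon\,\ell_{i^*}(z)/\sqrt n$ in the original units.
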